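# THE TRACING ALGORITHM IS SUPERPOLYNOMIAL ON RANDOM EXTENSIVE GAMES WITH COIN TOSSES

Claude

*Autonomous unpublished manuscript*

This paper proves an average-case lower bound for the sequence form algorithm of von Stengel, van den Elzen, and Talman. The games are binary trees with $N$ nodes in which two players move alternately, each sees everything except the opponent's latest move, and a public coin is tossed between rounds. The payoffs are independent and uniform on $[0,1]$. Started at the centroid or at a uniformly random pair of behavior strategies, the algorithm makes at least $3^{N^{1/65}}$ pivoting steps with probability tending to one. The bound comes from the changes of direction of the linear tracing procedure. A similar bound holds for the turning points of the logit equilibrium path on the same trees without coin tosses.

**Keywords:** Average-case complexity, extensive game, Fisher information, Lemke's algorithm, sequence form, tracing procedure.

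## 1. Introduction

In this paper we show that random payoffs suffice to make complementary pivoting slow on a simple class of extensive two-person games. We study the algorithm of von Stengel, van den Elzen, and Talman (2002), which we call the *tracing algorithm*. It applies the method of Lemke (1965) to the sequence form, as in Koller, Megiddo, and von Stengel (1996). Like the normal form algorithm of van den Elzen and Talman (1991), it follows the linear tracing procedure of Harsanyi and Selten (1988) from a freely chosen starting vector.

The sequence form makes each pivoting step cheap, so the efficiency of the algorithm depends on the number of steps. Von Stengel, van den Elzen, and Talman measured that number on binary trees with random payoffs, starting at the centroid and at random behavior strategies. They found roughly linear growth and drew a parallel with the simplex method, which is slow on specially designed inputs but fast on typical ones. For linear programming, this experience is supported by polynomial bounds on the expected number of steps (Adler and Megiddo, 1985; Todd, 1986). For extensive games the evidence has remained experimental, and random payoffs are still used to test new methods (for example by Hou, 2026).

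We take the trees of those experiments, insert a public coin toss between rounds, and draw all payoffs independently and uniformly from $[0,1]$. For both kinds of starting vectors, the algorithm then needs at least $3^{N^{1/65}}$ steps on a tree with $N$ nodes, with probability tending to one. We know of no earlier published superpolynomial lower bound for an equilibrium pivoting algorithm on games with independent, identically distributed payoffs.

The long paths are caused by *folds*, which are places in the last round where the homotopy parameter must go forward, back, and forward again. Each of a sequence of nested folds triples the number of such movements, as in the mountain climbing problem (see Goodman, Pach, and Yap, 1989). The difficulty is that the game does not decompose. It has no proper subgames, and a fold acts only while both players' best responses lead to it. These responses depend on all payoffs below them, and near the root the players are almost indifferent. We must show that many folds occur before the earlier choices begin to change.

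This comparison is close. With $k$ rounds, about $8^kT^2$ folds occur up to parameter value $T$ when the start is the centroid. A direct estimate keeps the earlier choices fixed only while $8^kT^2$ is small. The key step is an inequality showing that, under a fourth moment condition, taking the maximum of two independent random variables loses Fisher information. It replaces the second $8$ by $15/2$, which leaves room for about $(16/15)^k$ folds.

The paper is organized as follows. Section 2 defines the games and states the main theorem. Section 3 introduces folds and gives an example. Section 4 describes the best responses to the starting vector, and Section 5 bounds the densities of their values. Section 6 studies the plays that these responses generate. The main theorem is proved in Section 7. Section 8 treats the logit path, and Section 9 compares the results with earlier work.

## 2. The tracing path and the random games

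For a realization plan $x$ of player 1 and a node $v$, let $x(v)$ be the product of his behavior probabilities on the path to $v$. Define $y(v)$ similarly for player 2. The starting vector is a pair $(p,q)$ of realization plans.

The tracing algorithm moves along one line segment per pivoting step, and one of its variables, $z_0$, runs from 1 to 0. Let $t=(1-z_0)/z_0$. By Lemma 3.2 of von Stengel, van den Elzen, and Talman (2002), each computed point with $0<z_0<1$ determines, continuously, realization plans $x,y$ (called $x^*,y^*$ there) such that

$$x \text{ is a best response to } q+ty,\qquad y \text{ is a best response to } p+tx. \tag{2.1}$$

The normalizing factor $1/(1+t)$ is irrelevant and omitted. We call such a triple $(t,x,y)$ a *solution*. Nothing else about the algorithm is used.

The number of *runs* of a path is the least number of consecutive pieces on each of which $t$ is weakly monotone. The number of pivoting steps is at least the number of runs of any part of the computed path.

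The game $\Gamma_k$ has $k$ rounds. Its plays are the binary strings

$$a_1b_1\,\gamma_1\,a_2b_2\,\gamma_2\cdots\gamma_{k-1}\,a_kb_k .$$

Player 1 chooses $a_i$ knowing all earlier symbols except $b_{i-1}$. Player 2 chooses $b_i$ knowing all earlier symbols except $a_i$. Each $\gamma_i$ is a fair coin toss. The game has perfect recall, $N=8^k-1$ nodes, and no proper subgames. Every information set other than the root has two nodes. The payoffs $\alpha(\ell)$ and $\beta(\ell)$ to the two players at the leaves $\ell$ are all independent and uniform on $[0,1]$.

The *centroid* gives probability $1/2$ to every choice. A *random starting vector* gives the first choice at each information set a probability drawn uniformly from $(0,1)$, independently of all other draws and of the payoffs.

**Theorem 2.1:** *(a) Let the starting vector for $\Gamma_k$ be the centroid or random. With probability tending to one as $k\to\infty$, there is a $T>0$ such that every continuous path of solutions from $t=T/4$ to $t=T$ has at least $3^{N^{1/65}}$ runs. In particular, the tracing algorithm makes at least that many pivoting steps, however it resolves degeneracy.*

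*(b) The same holds with $3^{N^{1/200}}$ for any starting vector, fixed before the payoffs are drawn, whose behavior probabilities lie in $[0.49,0.51]$.*

Throughout, logarithms are natural. The letter $C$ denotes positive constants that may change from line to line but do not depend on $k$ or $(p,q)$.

## 3. Folds

A *passage* across a compact interval is a subpath on which $t$ stays in the interval and moves from one endpoint to the other.

**Lemma 3.1:** *Let $I_0\supset I_1\supset\dots\supset I_m$ be compact intervals of positive length. Suppose that, for each $r\ge1$, every passage across $I_{r-1}$ contains three nonoverlapping passages across $I_r$. Then every passage across $I_0$ has at least $3^m$ runs.*

**Proof:** By induction, it contains $3^m$ nonoverlapping passages across $I_m$. In each, choose a point where $t$ is the midpoint of $I_m$. Between any two of these points, $t$ reaches an endpoint of $I_m$. So no monotone piece contains two of them. ∎

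Consider one information set of each player, both with choices 0 and 1. Let $\xi$ and $\eta$ be the probabilities with which players 1 and 2 make choice 1. Suppose that their payoff advantages of choice 1 over choice 0 are, up to positive factors,

$$\Delta_1=-g+t\big((1-\eta)f_0+\eta f_1\big),\qquad \Delta_2=-g'+t\big((1-\xi)e_0+\xi e_1\big). \tag{3.1}$$

Optimality means that $\xi=0$ if $\Delta_1<0$ and $\xi=1$ if $\Delta_1>0$, and likewise for $\eta$ and $\Delta_2$. We say that (3.1) has the *fold* $[t^-,t^+]$ if

$$g,g',f_0,f_1,e_1>0\ge e_0,\qquad \frac{g}{f_1}<t^-=\frac{g'}{e_1}<t^+=\frac{g}{f_0}. \tag{3.2}$$

**Lemma 3.2:** *Suppose that (3.1), (3.2), and optimality hold along a passage across an interval that contains $[t^-,t^+]$ in its interior. Then the passage contains three nonoverlapping passages across $[t^-,t^+]$.*

**Proof:** We may assume that the passage goes upward. If $t<t^-$, then $\Delta_2<0$, so $\eta=0$, so $\Delta_1<0$ and $\xi=0$. If $t>t^+$, then $\Delta_1>0$ because $f_1>f_0$, so $\xi=1$. Hence there is a subpath that starts with $\xi=0$, ends with $\xi=1$, and has $0<\xi<1$ in between. By continuity, $\Delta_1=0$ on all of it.

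At its start, $\Delta_2<0$, so $\eta=0$ and $t=t^+$. At its end, $t\ge t^-$. If $t>t^-$ there, then $\Delta_2>0$, so $\eta=1$ and $t=g/f_1<t^-$, a contradiction. Thus $t$ starts below $t^-$, takes the value $t^+$, later takes the value $t^-$, and ends above $t^+$. ∎

As an illustration, take the bimatrix game

$$A=\begin{pmatrix}0&0&8\\1&4&0\end{pmatrix},\qquad B=\begin{pmatrix}3&1&0\\1&2&0\end{pmatrix}$$

with uniform $p$ and $q$. The last column is dominated and matters only through $q$. Here $\Delta_1=-1+t(1+3\eta)$ and $\Delta_2=-\frac12+t(3\xi-2)$.

The path stays at $\xi=\eta=0$ until $t=1$, where $\xi$ rises to $5/6$. Then $t$ falls to $1/2$ while $(\xi,\eta)$ moves to $(1,1/3)$. Finally $\eta$ rises to 1 and $t$ increases again. In the last round of $\Gamma_k$, the role of the dominated column is played by the unused alternative to the hidden move $b_{k-1}$.

## 4. Best responses to the starting vector

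From now on, $(p,q)$ is completely mixed. We give the definitions for player 1. Those for player 2 use $\beta,p,x$ in place of $\alpha,q,y$.

An information set or choice in round $i$ has *height* $k-i$. For an information set $h$ of player 1, let $y(h)=\sum_{v\in h}y(v)$, which is at most 1, and define $q(h)$ in the same way.

Let $c$ be a choice at $h$, of height $j$. A *continuation* $\pi$ of $c$ specifies player 1's choices after $c$. Let $\Lambda(\pi)$ be the set of leaves that follow $c$ and agree with $\pi$. Summing over player 2's moves and the $j$ remaining coin tosses gives

$$\sum_{\ell\in\Lambda(\pi)}y(\ell)=2^jy(h) \tag{4.1}$$

for every realization plan $y$, including $q$. Let

$$U(c)=\max_\pi\ \frac1{2^jq(h)}\sum_{\ell\in\Lambda(\pi)}\big(q(\ell)+ty(\ell)\big)\alpha(\ell). \tag{4.2}$$

A best response to $q+ty$ whose earlier choices lead to $h$ with positive probability uses only choices at $h$ that maximize $U$.

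The *value* $V(c)$ is (4.2) at $t=0$. If $c,c'$ are the choices at $h$, let

$$V(h)=\max\{V(c),V(c')\},\qquad \operatorname{gap}(h)=|V(c)-V(c')|.$$

The choice with the larger value is the *default* at $h$. It is almost surely unique.

At height 0, $V(c)$ is a convex combination of at most four payoffs. At positive height,

$$V(c)=\sum_{h'}\frac{q(h')}{2q(h)}\,V(h'), \tag{4.3}$$

where $h'$ ranges over the player's next information sets after $c$. There are at most four of them. Their weights sum to one and come in equal pairs, one member for each side of the coin. So two weights are at least $1/4$. Given $(p,q)$, the values in this sum depend on disjoint sets of payoffs and are independent. The same holds for $V(c)$ and $V(c')$.

**Lemma 4.1:** *Let $(t,x,y)$ be a solution in which player 1's earlier choices lead to $h$ with positive probability. If $\operatorname{gap}(h)>t/q(h)$, then he makes the default choice at $h$ with probability one. The same holds for player 2 with $p(h)$ in place of $q(h)$.*

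**Proof:** By (4.1), both choices at $h$ satisfy $0\le U-V\le t/q(h)$. So the default is the only maximizer of $U$. ∎

## 5. The densities of the values

In this section $(p,q)$ is fixed. We bound the densities of the values, in order to show later that gaps are seldom very small.

A random variable $X$ has the *score* $\rho=-f'(X)/f(X)$ if its density $f$ is absolutely continuous and $\rho$ is integrable. Equivalently, $\rho$ is an integrable function of $X$ with $E\psi'(X)=E[\psi(X)\rho]$ for all smooth $\psi$ of compact support. Then $E\rho=0$ and

$$\sup f\le E|\rho|\le (E\rho^2)^{1/2}. \tag{5.1}$$

The number $E\rho^2$ is the Fisher information of $X$. Integration by parts gives the following standard rules, which for sums go back to Stam (1959) and Blachman (1965).

(S1) Let $X_1,\dots,X_n$ be independent with scores $\rho_1,\dots,\rho_n$. Let $Y$ be their maximum or a convex combination of them. Then $Y$ has the score $E(\rho_1+\dots+\rho_n\mid Y)$, because the partial derivatives of $Y$ sum to one almost everywhere.

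(S2) If $X$ has score $\rho$, $Z$ is independent of $X$, and $w>0$, then $Y=wX+Z$ has the score $E(\rho/w\mid Y)$.

(S3) If $X$ has a score $\rho_\omega$ conditionally on an auxiliary variable $\omega$, and $E|\rho_\omega|<\infty$, then $X$ has the score $E(\rho_\omega\mid X)$.

Conditional expectations do not increase absolute moments. So by (S1), a bound on the Fisher information grows by a factor of at most 4 in (4.3), and by a factor of at most 2 in the maximum. The next lemma improves the second factor.

**Lemma 5.1:** *Let $X_0,X_1$ be independent, with scores satisfying $E\rho_i^2\le R$ and $E\rho_i^4\le\frac{25}{8}R^2$. Then $\max\{X_0,X_1\}$ has Fisher information at most $\frac{15}8R$.*

**Proof:** By scaling, let $R=1$. Put $J_i=E\rho_i^2$ and

$$L_i(u)=\Pr(X_i<u)\operatorname{Var}(\rho_i\mid X_i<u).$$

Condition on the maximum and on the index that attains it. If that index is 1 and the maximum is $u$, then $\rho_1$ is known and $X_0$ is conditioned to lie below $u$. The other case is symmetric. So the expected conditional variance of $\rho_0+\rho_1$ is $EL_0(X_1)+EL_1(X_0)$. By (S1), the Fisher information of the maximum is at most

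$$E\big[J_0-L_0(X_1)\big]+E\big[J_1-L_1(X_0)\big]. \tag{5.2}$$

Fix $i$ and $u$. Let $w=\Pr(X_i>u)$ and $r=(25w/8)^{1/2}$, and suppose that $w\le1/5$. Let $\tau=E[\rho_i^2;\,X_i>u]$. By the Cauchy–Schwarz inequality, $\tau\le r$ and $\big(E[\rho_i;\,X_i>u]\big)^2\le w\tau$. Since $E\rho_i=0$,

$$J_i-L_i(u)=\tau+\frac{\big(E[\rho_i;\,X_i>u]\big)^2}{1-w}\le\frac{r}{1-w}.$$

From $w=8r^2/25\le1/5$ we get

$$(1-w)\left(\tfrac38+r^2\right)\ge\tfrac38+\tfrac{17}{25}r^2\ge r,$$

where the last step holds because $4\cdot\frac38\cdot\frac{17}{25}>1$. Hence $J_i-L_i(u)\le\frac38+r^2=1-\frac{25}8(\frac15-w)$. For $w>1/5$ we use $J_i-L_i(u)\le1$. In both cases,

$$J_i-L_i(u)\le1-\tfrac{25}8G_i(u),\qquad G_i(u)=\max\{0,\ \tfrac15-\Pr(X_i>u)\}.$$

The function $G_i$ increases continuously from 0 to $1/5$, and the measure $dG_i$ is at most the distribution of $X_i$. Therefore

$$EG_0(X_1)+EG_1(X_0)\ge\int G_0\,dG_1+\int G_1\,dG_0=\tfrac1{25}.$$

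So (5.2) is at most $2-\frac18$. ∎

A uniform variable has no score, so the induction cannot start at the leaves. The coin tosses provide enough smoothing after three rounds.

**Lemma 5.2:** *If $h$ has height 3, then $V(h)$ has a score with fourth moment at most $C$.*

**Proof:** Let $B$ be the density of a sum of five independent uniform variables on $[0,1]$. Its integer translates sum to one. It vanishes to fourth order at the ends of its support, so $\int (B')^4/B^3<\infty$. Thus the uniform density on $(0,1)$ is a mixture of the densities proportional to

$$B\Big(\log\frac{u}{1-u}-n\Big),\qquad n\in\mathbb Z.$$

On the support of component $n$, the product $u(1-u)$ is within a constant factor of $e^{-|n|}$. So this component has weight at most $Ce^{-|n|}$, and its score has $L^4$ norm at most $Ce^{|n|}$.

Let $\omega$ record the component of each payoff. Given $\omega$, the payoffs are independent. Write $\nu$ for the conditional $L^4$ norm of the conditional score of a payoff or value. For a payoff, $\Pr(\nu>s)\le C/s$. By (S2), the same holds for a choice of height 0, since one of its weights is at least $1/4$.

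By (S1), $\nu(h)\le\nu(c)+\nu(c')$. By (S2) and (4.3), a choice of positive height satisfies $\nu(c)\le4\min\{\nu(h'),\nu(h'')\}$, where $h',h''$ have weight at least $1/4$. These two norms are independent. By induction, $\Pr(\nu(h)>s)\le Cs^{-2^j}$ at height $j\le3$. At height 3 this gives $E\nu(h)^4\le C$, and (S3) completes the proof. ∎

**Theorem 5.3:** *For every completely mixed starting vector, the value of a choice of height $j$ has density at most $D_j=C(15/2)^{j/2}$.*

**Proof:** At height 0 the density is at most 4. A maximum at most doubles such a bound, and (4.3) multiplies it by at most 4. This covers $j\le3$.

We claim that, for $j\ge3$, the score of $V(h)$ at height $j$ has second moment at most $R_j=C(15/2)^j$ and fourth moment at most $\frac72R_j^2$. For $j=3$ this follows from Lemma 5.2.

Assume the claim for $j$. By (S1), the score of a choice of height $j+1$ has second moment at most $4R_j$. Its fourth moment is at most

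$$\left(4\cdot\tfrac72+36\right)R_j^2=\tfrac{25}8(4R_j)^2 .$$

By Lemma 5.1, the score of an information set of height $j+1$ has second moment at most $\frac{15}2R_j=R_{j+1}$. By (S1), its fourth moment is at most

$$(2\cdot50+6\cdot16)R_j^2=196R_j^2\le\tfrac72R_{j+1}^2 .$$

This proves the claim. The theorem follows from (5.1) and the bound $4R_j$ for choices. ∎

## 6. The default plays

Each coin sequence $\gamma\in\{0,1\}^{k-1}$ determines a *default play*, in which both players make their default choices. We need three properties of these plays. Some care is required because the plays are selected by the random data.

Fix $0<\varepsilon<1/2$. Call $\gamma$ *firm* if every information set $h$ of height $j\ge1$ on its default play satisfies

$$\operatorname{gap}(h)>e^{-\varepsilon k}(15/2)^{-j/2}. \tag{6.1}$$

**Lemma 6.1:** *Each $\gamma$ is firm with probability at least $1-Cke^{-\varepsilon k/2}$.*

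**Proof:** Fix $(p,q)$, a number $\delta>0$, and an information set $h$ of height $j$. Let $F_0,F_1$ be the distribution functions of the values of its choices, so that $F=F_0F_1$ is that of $V(h)$. Given $V(h)=u$ and the default choice, the other value is conditioned to lie below $u$. Since $F_0,F_1\ge F$,

$$\Pr(\operatorname{gap}(h)\le\delta\mid V(h)=u)\le\min\Big\{1,\frac{D_j\delta}{F(u)}\Big\}\le\Big(\frac{D_j\delta}{F(u)}\Big)^{1/2}.$$

The last expression is nonincreasing in $u$. Its expectation at $u=V(h)$ is $2(D_j\delta)^{1/2}$, because $F(V(h))$ is uniform.

Now fix all payoffs except those below $h$ of the player who moves at $h$. This fixes the opponent's defaults. Raising $V(h)$ cannot lower the values of the player's earlier choices that lead to $h$, and it leaves their alternatives unchanged. So the indicator that $h$ lies on the default play is a nondecreasing function of $V(h)$. Oppositely monotone functions of one variable have nonpositive covariance. Hence

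$$\Pr(h\text{ is on the play and }\operatorname{gap}(h)\le\delta)\le2(D_j\delta)^{1/2}\Pr(h\text{ is on the play}).$$

Take for $\delta$ the right side of (6.1) and sum over $h$. The play meets $2k$ information sets, which gives the claim. ∎

Let $e^{-P_i}$ be the probability that $p$ gives to player 1's first $i$ choices on the default play of $\gamma$. Define $Q_i$ similarly from $q$, and let

$$H=\max_{0\le i\le k}\Big(\max\{P_i,Q_i\}+\frac{k-i}2\log\frac{15}2\Big). \tag{6.2}$$

Let $\theta=15/8$ in case (a) of Theorem 2.1 and $\theta=1.951$ in case (b). Call $\gamma$ *balanced* if

$$H\le2k,\qquad 2H-P_k-Q_k\le k\log\theta+4\varepsilon k. \tag{6.3}$$

**Lemma 6.2:** *A uniformly random $\gamma$ is balanced with probability tending to one.*

**Proof:** Suppose that the maximum in (6.2) is attained at $i$ by $P_i$. The other case is symmetric. Then

$$2H-P_k-Q_k=(P_i-Q_i)+(k-i)\log\tfrac{15}2-(P_k-P_i)-(Q_k-Q_i). \tag{6.4}$$

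In case (b), this is at most $i\log\frac{51}{49}+(k-i)\log(7.5\cdot0.51^2)\le k\log1.951$, and clearly $H\le2k$.

In case (a), it suffices to show that, with probability tending to one,

$$(i'-i)\log2-\varepsilon k\le Q_{i'}-Q_i\le\tfrac54(i'-i)+\varepsilon k\qquad\text{for all }i\le i', \tag{6.5}$$

and the same for $P$. Indeed, (6.3) then follows from (6.4) and $\frac54-\log2<\log\frac{15}8$. For the centroid, (6.5) is obvious. So let the starting vector be random.

Player 2's default strategy is a function of $(\beta,p)$. It is independent of $(\alpha,q)$, which determines player 1's default strategy. Exchanging the two choices at an information set of player 2, together with the subtrees that follow, preserves the information structure and the distribution of $(\beta,p)$. So the expected realization plan of player 2's default strategy is the centroid. Consequently, given $(\alpha,q)$, the default play is distributed as if player 2 moved by fair coin tosses.

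Give each choice of player 2 a cost that is a fixed function of its behavior probability under $q$. Let $\varphi(h)$ be the average cost of the two choices at $h$, with mean $\mu$ and variance $\sigma^2$. For a node $v$ of player 1, let $M_n(v)$ be the largest expected cost of player 2's next $n$ moves when these are fair coin tosses. The maximum is over player 1's strategies, where we let him know $q$ and all earlier moves. Then

$$M_n(v)=\varphi(h)+\max\{X,X'\},$$

where $h$ is the information set following $v$, and $X,X'$ are each the average of four copies of $M_{n-1}$. These eight copies and $\varphi(h)$ are independent.

The variance of the maximum is at most $2\operatorname{Var}X$. So $\operatorname{Var}M_n\le\sigma^2+\frac12\operatorname{Var}M_{n-1}$, and by induction $\operatorname{Var}M_n\le2\sigma^2$. It follows that $E\max\{X,X'\}-EX=\frac12E|X-X'|\le\sigma/2$. Hence

$$EM_n\le n(\mu+\sigma/2). \tag{6.6}$$

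The sums $Q_i$ correspond to the cost $-\log u$ for a choice of probability $u$. For this cost, $\mu=1$ and $\sigma^2=1-\pi^2/12$, so $\mu+\sigma/2<1.22$. Truncate the cost at $\log k$. The part removed has mean and variance $O(1/k)$. By (6.6), its expected total along the play is $O(\sqrt k)$, so it can be neglected.

For the truncated cost, let $n=\lceil k^{3/4}\rceil$. Then $EM_n\le1.22n$ for large $k$. Player 2 has $8^d$ information sets $d$ rounds after $v$, and changing $q$ at one of them changes $M_n(v)$ by at most $4^{-d}\log k$. The squares of these bounds sum to at most $2\log^2k$. The bounded differences inequality (McDiarmid, 1989) gives

$$\Pr\left(M_n(v)>\tfrac54n\right)\le\exp\big(-(0.03n)^2/\log^2k\big)=o(8^{-k}).$$

So, with probability tending to one, $M_n(v)\le\frac54n$ at every node $v$ where it is defined.

Fix such a $q$, fix $\alpha$, and cut the play into blocks of $n$ rounds. For $k\ge4$, we always have $\varphi(h)\ge\log2$. So the cost of each block has conditional mean between $n\log2$ and $\frac54n$, given the earlier blocks. The cost itself lies in $[0,n\log k]$. By the maximal inequality for martingales, the accumulated deviations from these means are $O(\sqrt{kn}\log k)=o(k)$ in probability. Incomplete blocks also contribute $o(k)$. This proves (6.5).

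For $P$, exchange the players and treat the move $a_1$ separately. Its expected cost is 1. The only other difference is that a coin toss precedes player 1's next move. So $\varphi(h)$ is replaced by the average of two independent copies, which increases neither the variance nor the sum of squares above. ∎

Let $h_\gamma$ and $h'_\gamma$ be the last information sets of players 1 and 2 on the default play of $\gamma$. For a constant $\kappa>0$, call $\gamma$ *moderate* if $\gamma_{k-1}=0$ and the following numbers lie in $[\kappa,1-\kappa]$:

- the values $V(h_\gamma)$ and $V(h'_\gamma)$;
- the behavior probabilities of $p$ at $h_\gamma$;
- the behavior probabilities of $q$ at player 2's information set immediately before $h_\gamma$ and at his two information sets immediately after it.

**Lemma 6.3:** *There is a constant $\kappa>0$ such that, with probability tending to one, at least $2^{k-3}$ sequences are moderate.*

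**Proof:** There are $n=2^{k-2}$ sequences with $\gamma_{k-1}=0$. The default moves before round $k$ assign a pair $(a_i,b_i)$ to each prefix $\gamma_1\cdots\gamma_{i-1}$ with $i<k$. There are fewer than $2n$ prefixes, hence at most $16^n$ possible assignments.

Fix an assignment and consider the listed numbers along the resulting $n$ plays. They are independent for different plays. For each play, one of them lies outside $[\kappa,1-\kappa]$ with probability at most $C\kappa$. So the probability that at least half of the plays fail, for some assignment, is at most $16^n2^n(C\kappa)^{n/2}$. This tends to zero if $\kappa$ is small. ∎

## 7. Proof of the lower bound

Let $\mathcal F$ consist of $(p,q)$ together with the value and the default choice of every information set of height 0. By (4.3), $\mathcal F$ determines all default plays, and which sequences are firm, balanced, or moderate. It does not determine the gaps at height 0.

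With each information set of height 0 associate the payoffs below it of the player who moves there. These groups of payoffs are disjoint, and they remain independent given $\mathcal F$.

Label the default choices at $h_\gamma$ and $h'_\gamma$ by 0. Consider a solution that follows the default play of $\gamma$ with probability one before round $k$. Then $y$ is 1 at the node of $h_\gamma$ on that play and 0 at the other node. By (4.2), the advantages in the last round have the form (3.1), with

$$g=q(h_\gamma)\operatorname{gap}(h_\gamma),\qquad g'=p(h'_\gamma)\operatorname{gap}(h'_\gamma). \tag{7.1}$$

Here $f_b$ is player 1's gain from choice 1 when player 2 then chooses $b$, and $e_a$ is player 2's gain from choice 1 after player 1 has chosen $a$. Both are evaluated below the node of $h_\gamma$ on the play. Since choice 0 is player 2's default, $e_1>0$ implies $e_0<0$.

**Lemma 7.1:** *Condition on $\mathcal F$ and let $\gamma$ be moderate. For intervals $J^-\subset(0,p(h'_\gamma))$ and $J^+\subset(0,q(h_\gamma))$,*

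$$\Pr\big(f_1>4f_0>0,\ \ e_1>0,\ \ g'/e_1\in J^-,\ \ g/f_0\in J^+\big)\ge|J^-|\,|J^+|\,e^{P_k+Q_k}/C .$$

**Proof:** Let $u=V(h_\gamma)$. The values of the two choices at $h_\gamma$ are $w\cdot X$ and $w\cdot X'$, where $X,X'\in[0,1]^4$ are payoff vectors and $w$ is a probability vector with entries at least $\kappa^2$. Given $\mathcal F$, the default vector $X$ is uniform on the section $w\cdot X=u$ of the cube. The vector $X'$ is independent of it and uniform on the part where $w\cdot X'<u$.

Since $u\in[\kappa,1-\kappa]$, all coordinates of $X$ are within $\kappa/2$ of $u$ with probability at least $1/C$. Given such an $X$, the difference $Z=X'-X$ has density at least 1 on the set where $w\cdot Z<0$ and all $|Z_i|\le\kappa/2$.

Two coordinates of $Z$ are $f_0$ and $f_1$, and $\operatorname{gap}(h_\gamma)=-w\cdot Z$. Solving this equation for a third coordinate and integrating over the fourth shows that $(\operatorname{gap}(h_\gamma),f_0,f_1)$ has density at least $1/C$ on $(0,\kappa')^3$, where $\kappa'=\kappa^3/8$. Restricting to $\kappa'/16<f_0<\kappa'/8$ and $\kappa'/2<f_1<\kappa'$ gives

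$$\Pr(f_1>4f_0>0,\ g/f_0\in J^+)\ge\frac{|J^+|}{C\,q(h_\gamma)}.$$

The same argument in $[0,1]^2$ shows that $(\operatorname{gap}(h'_\gamma),e_1)$ has density at least $1/C$ on $(0,\kappa')^2$. So

$$\Pr(e_1>0,\ g'/e_1\in J^-)\ge\frac{|J^-|}{C\,p(h'_\gamma)}.$$

The two events are independent. Finally, $q(h_\gamma)\le\kappa^{-2}e^{-Q_k}$ and $p(h'_\gamma)\le\kappa^{-1}e^{-P_k}$. ∎

**Proof of Theorem 2.1:** Let $\chi=1/65$ in case (a) and $\chi=1/200$ in case (b). In both cases $64^\chi<2/\theta$, since

$$64^{1/65}<1.0661<\tfrac{16}{15},\qquad 64^{1/200}<1.022<\tfrac2{1.951}.$$

Choose $\varepsilon$ so small that $64^\chi e^{6\varepsilon}<2/\theta$, and let $m=\lceil8^{\chi k}\rceil\ge N^\chi$.

By Lemmas 6.1 and 6.2 and Markov's inequality, with probability tending to one all but $o(2^k)$ sequences are firm and balanced. By Lemma 6.3, we may then assume that at least $2^{k-4}$ sequences are firm, balanced, and moderate. Condition on an outcome of $\mathcal F$ with this property.

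Since $H\le2k$, at least $2^k/(Ck)$ of these sequences have the same value $H_0$ of $\lceil H\rceil$. Call these sequences *usable*, and let

$$T=e^{-H_0-\varepsilon k}.$$

Let $\gamma$ be usable, and let $h$ be player 1's information set in round $i$ on its default play. Then $q(h)\ge e^{-Q_i}$, so (6.2) gives

$$T/q(h)\le e^{-\varepsilon k}(15/2)^{-(k-i)/2}. \tag{7.2}$$

The same holds for player 2. By (6.1), Lemma 4.1, and induction along the play, *every* solution with $t\le T$ follows the default play of $\gamma$ with probability one before round $k$. So all these solutions satisfy (3.1) with the same coefficients. For $i=k$, (7.2) also shows that $T<q(h_\gamma)$ and $T<p(h'_\gamma)$.

For $r=1,\dots,m$, define the open intervals

$$J_r^-=\Big(\frac T4+\frac{(r-1)T}{4m},\ \frac T4+\frac{rT}{4m}\Big),\qquad J_r^+=\Big(T-\frac{rT}{4m},\ T-\frac{(r-1)T}{4m}\Big).$$

Say that a usable $\gamma$ has *type* $r$ if the event in Lemma 7.1 occurs for $J_r^-$ and $J_r^+$. Then $g/f_1<T/4$, so (3.2) holds. Thus $\gamma$ has a fold with $t^-\in J_r^-$ and $t^+\in J_r^+$.

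By Lemma 7.1 and (6.3), each usable sequence has type $r$ with probability at least

$$\frac{T^2e^{P_k+Q_k}}{Cm^2}\ge\frac{\theta^{-k}e^{-6\varepsilon k}}{Cm^2},$$

independently of the other sequences. So the probability that some type does not occur is at most

$$m\exp\left(-\frac1{Ck}\Big(\frac{2}{\theta\,64^\chi e^{6\varepsilon}}\Big)^k\right),$$

which tends to zero.

If all types occur, let $I_0=[T/4,T]$ and let $I_r$ be the fold of a sequence of type $r$. Each $I_r$ lies in the interior of $I_{r-1}$. A path of solutions from $T/4$ to $T$ contains a passage across $I_0$. By Lemmas 3.2 and 3.1, that passage has at least $3^m$ runs. The computed path contains such a passage because its parameter $t$ goes from 0 to $\infty$. ∎

## 8. The logit path

Another common method for extensive games follows logit agent quantal response equilibria (McKelvey and Palfrey, 1998; Turocy, 2010). In a *logit equilibrium* with parameter $\lambda\ge0$, the odds of the two choices at each information set are $e^{\lambda\Delta}$. Here $\Delta$ is the difference of their expected payoffs, conditional on reaching the information set.

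This condition acts everywhere in the tree, so the earlier choices need not be controlled and coin tosses are not needed. Let $\Gamma_k^0$ be $\Gamma_k$ without the coin tosses. It has $N=2^{2k+1}-1$ nodes and is exactly the tree of depth $2k$ tested by von Stengel, van den Elzen, and Talman (2002).

**Theorem 8.1:** *Let the payoffs of $\Gamma_k^0$ be independent and uniform on $[0,1]$. With probability tending to one, every continuous path of logit equilibria along which $\lambda$ goes from 0 to $\infty$ has at least $3^{N^{1/100}}$ runs with respect to $\lambda$.*

**Proof:** After rescaling $\lambda$, we may take the payoffs uniform on $[-4,4]$. Let $m=\lceil N^{1/100}\rceil$ and $\delta=m^{-3/2}$, and use $t=e^{\lambda\delta}$ as the parameter. Let

$$I_r=\Big[2+\frac r{3m},\ 3-\frac r{3m}\Big],\qquad u_r=2+\frac{2r-1}{6m},\qquad v_r=3-\frac{2r-1}{6m}.$$

Player 2 has $4^{k-2}$ information sets in round $k-1$. Below each are 16 leaves, indexed by the last four moves $a,b,a',b'$. For $1\le r\le m$, say that such a set has *type* $r$ if its 32 payoffs are within $\delta^2$ of the following targets.

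- Player 1 gets 0 if $a'=0$. If $a'=1$, he gets 1 when $b=1$, gets $-v_r$ when $(b,b')=(0,0)$, and gets $-u_r$ when $(b,b')=(0,1)$.
- Player 2 gets $\delta b+1$ if $a'=b'$, and $\delta b$ otherwise.

Each set has type $r$ with probability $(\delta^2/4)^{32}=4^{-32}m^{-96}$, independently of the others. So all $m$ types occur except with probability at most $m\exp(-N^{0.04}/C)$.

Fix a set of type $r$ and a logit equilibrium with $t\in[2,3]$. Then $\lambda$ is of order $1/\delta$. Let $\xi$ be the probability of $a'=1$ after $a=0$, and let $\eta$ be the probability of $b'=1$ after $a=b=0$.

The logit mean $\sum_i w_ie^{\lambda w_i}/\sum_i e^{\lambda w_i}$ of two numbers commutes with adding a constant, and its partial derivatives are bounded independently of $\lambda$. Player 1's last move cannot depend on $b$. Hence player 2's advantage of $b=1$ is $\delta+O(\delta^2)$ for either value of $a$, and the odds of $b=1$ are $t+O(\delta)$. The advantages that determine $\xi$ and $\eta$ are therefore

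$$\Delta_1=\frac{t-(1-\eta)v_r-\eta u_r}{1+t}+O(\delta),\qquad \Delta_2=2\xi-1+O(\delta^2).$$

Let $k$ be large, and note that $\delta=o(1/m)$. At the lower end of $I_{r-1}$ we have $\lambda\Delta_1\le-\sqrt m/C$, so $\xi<1/4$. At the upper end, similarly, $\xi>3/4$. An upward passage across $I_{r-1}$ thus contains a point with $\xi=1/4$ and a later point with $\xi=3/4$.

At both points $\Delta_1=O(\delta)$. At the first, $\eta=O(\delta)$, so $t=v_r+O(\delta)$ lies above $I_r$. At the second, $\eta=1-O(\delta)$, so $t=u_r+O(\delta)$ lies below $I_r$. The passage therefore contains three nonoverlapping passages across $I_r$. By reversal, so does a downward passage. Lemma 3.1 completes the proof. ∎

## 9. Comparison with other results

Earlier lower bounds for games use designed payoffs. Savani and von Stengel (2006) constructed bimatrix games with exponentially long Lemke–Howson paths. Goldberg, Papadimitriou, and Savani (2013) constructed homotopies with exponentially many reversals, and proved that finding the output of the van den Elzen–Talman algorithm is PSPACE-complete. Chen, Deng, and Teng (2009) and Boodaghians, Brakensiek, Hopkins, and Rubinstein (2020) showed that finding an equilibrium remains PPAD-hard, under randomized reductions, when noise is added to a designed game. Theorem 2.1 needs no designed payoffs and no complexity assumption.

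Results for purely random games have mostly been favorable. Bárány, Vempala, and Vetta (2007) solve random bimatrix games in polynomial time with high probability. Collevecchio, Lugosi, Vetta, and Zhang (2025) obtain expected polynomial time for random win-lose games over most of the parameter range. For random linear complementarity problems, Megiddo (1986) showed that the ray used by Lemke's algorithm meets exponentially many complementary cones in expectation. That count does not bound the length of the computed path, which need not visit all these cones.

Our proof also shows where the parallel with linear programming ends. A fold requires both $f_1>f_0$ and $e_1>e_0$. In a zero-sum game $e_1-e_0=-(f_1-f_0)$, so these folds cannot occur.

The results have several limits. They concern following these paths, and do not show that finding some equilibrium of the games is hard. The exponents are small, so the bounds say nothing about trees of the sizes tested so far. The payoffs are continuous. The inequalities that produce the folds are strict and survive sufficiently fine rounding, but we make no claim for a fixed range such as the integers from 1 to 100.

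Finally, Theorem 2.1 uses the coin tosses to obtain many default plays at once. Whether the tracing algorithm is polynomial on average for the trees $\Gamma_k^0$ without chance moves remains open.
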